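# The bin packing constraint beyond divisible bandwidths: a dichotomy for scalable sets of sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When demands cannot be split over link facilities, each edge of a network carries a bin packing constraint. For divisible demand sizes, this constraint is known to be linear in the numbers of demands and facilities. We ask how much divisibility is needed. Call a set of sizes *semidivisible* if each member is a multiple of all smaller members, with at most one exception, and the exception divides twice that member. The series 1, 2, 5, 10, 20, 50, … is an example. For semidivisible sizes and arbitrary capacities, we give a linear representation of polynomial size with no additional integer variables, and a polynomial time packing algorithm.

The condition is exact among sets closed under multiplication by some integer greater than one. For every such set that is not semidivisible, packing into bins of different capacities is NP-hard, and some finite subset admits no linear representation for suitable capacities. Both statements hold with divisible capacities.

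*Keywords:* Integer programming; Bin packing; Matroids; Computational complexity; Telecommunications

## 1. Introduction

Leased line services are sold at a few standard bandwidths. Two adjacent switches may be joined by several link facilities, and each connection must travel within one of them. A designer must therefore check that the connections on an edge, viewed as items, fit into its facilities, viewed as bins.

Kang, Park and Park [8] studied this *bin packing constraint* in ATM networks. Their bandwidths are *divisible*, that is, each divides the next larger one, and so are their capacities. In this case they describe the constraint by linear inequalities in the numbers of items and bins of each type. Their network model thus needs no variables that assign connections to individual facilities.

Many standard series are not divisible. Examples are the Ethernet rates 1, 2.5, 5, 10, 25, 50, 100 Gbps and the denominations 1, 2, 5, 10, 20, 50, … of many currencies. We ask which series allow a representation of the same kind.

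A *linear representation*, for given sizes and capacities, is a linear system in the item counts $x$, the bin counts $y$ and possibly further continuous variables. An integer vector $(x,y)$ must extend to a solution exactly when the items fit into the bins. For a set $S$ of positive integers, PACK($S$) is the problem of deciding whether given items, whose sizes are promised to lie in $S$, fit into given bins. Sizes, capacities and multiplicities are written in binary.

We call $S$ *scalable* if $\rho S\subseteq S$ for some integer $\rho\ge2$. We call $S$ *semidivisible* if, for every $a\in S$,

1. every smaller member of $S$ divides $2a$, and
2. at most one smaller member of $S$ fails to divide $a$.

**Theorem 1.** *Let $S$ be a set of positive integers.*

(a) *If $S$ is semidivisible, then every finite subset of $S$ has a linear representation for every choice of capacities, and PACK($S$) is solvable in polynomial time.*

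(b) *If $S$ is scalable and not semidivisible, then some finite subset of $S$ has no linear representation for some four divisible capacities. Moreover, PACK($S$) is NP-hard, even if the capacities are divisible and all items and bins are listed one by one.*

**Proof.** Part (a) follows from Theorems 4 and 5. For part (b), see Appendix A.1. □

The following table shows both sides of the boundary. In each row, $j$ ranges over the nonnegative integers.

| Sizes | Semidivisible? | PACK($S$) |
|---|---|---|
| $\{1,2,5\}\cdot10^j$ | yes | polynomial |
| $\{1,2,3,9\}\cdot18^j$ | yes | polynomial |
| $\{1,3\}\cdot10^j$ | no, since $3\nmid 2\cdot10$ | NP-hard |
| $\{1,2\}\cdot3^j$ | no, since $2\nmid9$ and $6\nmid9$ | NP-hard |

Two lines of earlier work are relevant. The first assumes divisible sizes. Marcotte [12] proved the integer round-up property for them, and Coffman et al. [2] showed that first-fit decreasing is optimal. Kang and Park [9] solved the variable sized problem with divisible capacities and economies of scale. Detti [3] gave a polynomial algorithm for the multiple knapsack problem. We extend the round-up property of [12], the polynomial solvability in [2,9] and the linear representability in [8] to semidivisible sizes. Item profits are not considered here.

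The second line bounds the number $n$ of sizes. With identical bins, the problem is polynomial for fixed $n$ (Goemans and Rothvoss [5]) and even fixed-parameter tractable (Koana and Kumabe [10]). For arbitrary capacities, Jansen et al. [7] obtain running time $a_{\max}^{O(n)}$ times a polynomial, where $a_{\max}$ is the largest size. These bounds are not polynomial for the 1–2–5 series, where $n$ grows with the input. For network design with general sizes, Benhamiche et al. [1] study an aggregated formulation and generate inequalities for it by branch-and-cut.

Our positive result does not come from a largest-first rule. Two bins of capacity 11 hold two items of size 5 and six of size 2, but only if the large items are separated. What matters to the small items is which bins the large items leave unfilled. We show that this requirement can be passed from one scale to the next as a matroid on the bins. When a scalable set is not semidivisible, the unfilled bins can instead carry arbitrary bits from scale to scale, and this gives the hardness result.

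Section 2 develops the representation, and Section 3 inserts it into the network design model. Section 4 gives the algorithms, and Section 5 contains concluding remarks. The two main proofs are in the appendix.

## 2. Bin packing constraint

Let $a_1>\dots>a_n$ be the item sizes and $T=\{1,\dots,n\}$. Let $b_f$, $f\in F$, be the capacities. All are positive integers. A *pattern* for capacity $b$ is an element of
$$K(b)=\Big\{z\in\mathbf Z_+^T:\ \sum_{t\in T}a_tz_t\le b\Big\}.$$
A vector $(x,y)\in\mathbf Z_+^T\times\mathbf Z_+^F$ is *packable* if $x$ is a sum of patterns, $y_f$ of which are taken from $K(b_f)$ for each $f$. The known representation is the following.

**Theorem 2** [8]. *If the sizes are divisible and the capacities are divisible, then a nonnegative integer vector $(x,y)$ is packable if and only if*
$$\sum_{t\in T}\lfloor a_t/a_k\rfloor x_t\le\sum_{f\in F}\lfloor b_f/a_k\rfloor y_f,\qquad k\in T. \tag{1}$$

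For the sizes 5 and 2, these inequalities do not suffice, even together with the bound on total size. Two bins of capacity 6 and $x=(2,1)$ give a counterexample.

Let $\mathbf C$ be the convex cone generated by the vectors $(z,e_f)$, where $z\in K(b_f)$ and $e_f$ is a unit vector. It consists of the vectors that can be packed with fractional pattern multiplicities.

**Theorem 3.** *If the sizes are semidivisible, then for arbitrary capacities every integer vector in $\mathbf C$ is packable.*

**Proof.** See Appendix A.2. □

For $|F|=1$, it follows that the optimal number of bins is the value of the pattern LP rounded up.

### 2.1. Modeling the bin packing problem

We now describe $\mathbf C$ by a small system. Let $K_t(s)$ be the set of patterns in $K(s)$ that use only the sizes $a_t,\dots,a_n$.

**Lemma 1.** *If the sizes are semidivisible and $s\ge4a_t$ is an integer, then $K_t(s)=K_t(s-2a_t)+K_t(2a_t)$.*

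**Proof.** The inclusion $\supseteq$ is clear. Take a pattern in $K_t(s)$ and add items of size 1 until its total size is $s$. Adding the size 1 preserves semidivisibility. It suffices to find a subset of the items with total size $2a_t$.

Call a size $a$ irregular if some smaller size $a'$ does not divide it. Then $a'$ contains exactly one more factor 2 than $a$. Any larger size $a''$ satisfies $a'\mid2a''$ and $a\mid2a''$, so $a\mid a''$. Hence the irregular sizes are divisible, and those not exceeding $a_t$ sum to less than $2a_t$.

Tie the items of each irregular size in pairs, discarding at most one item of each such size. A pair of irregular size $a$, or a single item of regular size $a$, has total size equal to the least common multiple of all sizes up to $a$. These objects therefore have divisible sizes that divide $2a_t$, and their total exceeds $2a_t$. When they are listed in nonincreasing order of size, some initial segment sums to exactly $2a_t$. □

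For an integer $s\ge0$, put $q=\max\{0,\lfloor s/(2a_t)\rfloor-1\}$. Cut $s$ into $q$ pieces of size $2a_t$ and one piece of size $s-2qa_t$, and let $\mu_t(s,d)$ be the number of pieces of size $d$. By Lemma 1, the pieces together hold the same collections of items of types $t,\dots,n$ as one bin of capacity $s$.

Let $g_t=\gcd(a_1,\dots,a_t)$. Let $D_t$ be the set of integers $0\le d<4a_t$ that are congruent modulo $g_t$ to 0 or to some $b_f$. Since $a_t\mid2g_t$, we have $|D_t|\le8(|F|+1)$.

For $d\in D_t$ and $0\le j\le\lfloor d/a_t\rfloor$, the variable $u_{tdj}$ counts the pieces of size $d$ that receive $j$ items of type $t$. The system below is in the spirit of the cutting model of Dyckhoff [4].
$$\sum_ju_{1dj}=\sum_{f\in F}\mu_1(b_f,d)\,y_f,\qquad d\in D_1, \tag{2}$$
$$\sum_ju_{tdj}=\sum_{s\in D_{t-1}}\sum_j\mu_t(s-ja_{t-1},d)\,u_{t-1,s,j},\qquad t\ge2,\ d\in D_t, \tag{3}$$
$$x_t=\sum_{d\in D_t}\sum_jj\,u_{tdj},\qquad t\in T, \tag{4}$$
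$$u\ge0,\qquad y\ge0. \tag{5}$$

**Theorem 4.** *If the sizes are semidivisible, then (2)–(5), with $u$ continuous, projects onto $\mathbf C$ and is a linear representation. It has at most $32n(|F|+1)$ auxiliary variables and $n(8|F|+9)$ equations.*

**Proof.** Consider the process that, for $t=1,\dots,n$, cuts all remaining capacities as above and then places the items of type $t$. Every piece arising at step $t$ lies in $D_t$, because $g_t$ divides $a_1,\dots,a_t$. The integer solutions of (2)–(5) describe exactly the runs of this process. By Lemma 1, a vector $(x,y)$ is therefore packable if and only if it extends to an integer solution.

In particular, each generator of $\mathbf C$ lies in the projection. Conversely, each rational solution has a positive multiple that is integer, so its projection lies in $\mathbf C$. Since the system is rational, the projection equals $\mathbf C$. Now apply Theorem 3. □

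## 3. Modeling the network design problem

Consider the model of [8] on a graph $(V,E)$. A facility of type $f$ costs $c_f^e$ on edge $e$ and occupies $\tau_f$ ports. Node $v$ has $d_v$ ports and incident edges $\delta(v)$. Node pair $p$ has $n_p^t$ demands of type $t$ and a set $R_p^t$ of routes for them, of which $R_p^t(e)$ use edge $e$.

The integer variables $y_f^e$ and $x_r$ count facilities and routed demands. For semidivisible bandwidths and arbitrary capacities, Theorem 3 gives the exact formulation
$$\begin{aligned}
\min\ &\sum_{e\in E}\sum_{f\in F}c_f^ey_f^e\\
\text{s.t. }&\sum_{r\in R_p^t}x_r\ge n_p^t&&\text{for all }p,t,\\
&\sum_{e\in\delta(v)}\sum_{f\in F}\tau_fy_f^e\le d_v&&\text{for all }v,\\
&\Big(\Big(\sum_p\sum_{r\in R_p^t(e)}x_r\Big)_{t\in T},\ y^e\Big)\in\mathbf C&&\text{for all }e,\\
&x_r,\ y_f^e\in\mathbf Z_+.
\end{aligned}$$

Each condition of membership in $\mathbf C$ is written as a copy of (2)–(5), so no integer variable is added. Patterns are closed under deleting items, and hence "=" in (4) may be replaced by "$\le$". The dual prices of these rows are then nonnegative edge lengths. As in [8], routes can be generated by shortest path computations.

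## 4. Algorithms

**Theorem 5.** *Given semidivisible sizes, arbitrary capacities and an integer vector $(x,y)$, all in binary, one can decide in polynomial time whether $(x,y)$ is packable. If it is, a packing can be found in polynomial time, as a list of patterns with multiplicities.*

**Proof.** By Theorem 4, the decision problem is a linear program.

To find a packing, we may assume $y\ne0$. We can optimize in polynomial time over the section $\sum_fy_f=1$ of $\mathbf C$, whose vertices are generators $(z,e_f)$. By the algorithmic Carathéodory theorem [6, Theorem 6.5.11], we can therefore write $(x,y)$ in polynomial time as a nonnegative combination of at most $n+|F|$ generators. Use each generator as often as the integer part of its coefficient allows. The remainder is an integer vector of $\mathbf C$ with fewer than $n+|F|$ bins, and it is packable by Theorem 3.

For each remaining bin and each item type in turn, insert the largest number of items that leaves a packable residual instance. Binary search finds this number, since the decision algorithm accepts arbitrary capacities. No item is left at the end. Otherwise a packing of the final residual instance would put it into some bin, contradicting the maximality of an earlier choice. □

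**Corollary 6.** *Let the sizes be semidivisible, and let a bin of type $f$ cost $c_f\ge0$. A cheapest set of bins holding $x$ can be found in polynomial time in each of these cases:*

(a) *$|F|$ is fixed;*

(b) *$b_{f+1}\mid b_f$ and $c_f/b_f\le c_{f+1}/b_{f+1}$ for $f=1,\dots,|F|-1$.*

**Proof.** In case (a), (2)–(5) gives a mixed integer program with a fixed number of integer variables, which is polynomially solvable [11].

In case (b), replacing $b_{f-1}/b_f$ bins of type $f$ by one bin of type $f-1$ preserves feasibility and does not raise the cost. So it suffices to consider *reduced* vectors, which satisfy $y_f<b_{f-1}/b_f$ for $f\ge2$. In a reduced vector, the bins of types after $f$ have total capacity less than $b_f$. Hence every vector lexicographically greater than a feasible reduced vector is feasible.

Binary search on the total capacity finds the lexicographically least feasible reduced vector $y^*$, if there is one. An optimum is then $y^*$ or one of the $|F|$ vectors $(y_1^*,\dots,y_{f-1}^*,y_f^*+1,0,\dots,0)$. □

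## 5. Concluding remarks

For scalable sets of sizes, semidivisibility is equivalent to the existence of linear representations for all finite subsets and all capacities. If P ≠ NP, it is also equivalent to polynomial solvability of the packing problem.

The class of finite sets in Theorem 3 matches this dichotomy. If a finite set $A$ is semidivisible and $L=2\operatorname{lcm}(A)$, then the scalable set $A\cup LA\cup L^2A\cup\cdots$ is semidivisible too. Thus Theorem 3 covers exactly the finite subsets of the scalable sets on the positive side.

We have not classified individual finite sets, and the hardness proof uses bins of different capacities. The formulation of Section 3 has not been tested computationally.

## Appendix A

For a vector $\xi$, we write $|\xi|$ for the sum of its entries. Addition modulo 2 is denoted by $\oplus$. The two subsections use independent notation.

### A.1. Proof of Theorem 1(b)

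Let $\rho S\subseteq S$ with $\rho\ge2$, and suppose $S$ is not semidivisible. Recall that if $p$ and $q$ are coprime, every integer $H\ge(p-1)(q-1)$ is a nonnegative integer combination of them.

We first build a switch. Each bin receives one bit, as a spare unit from the scale above. It passes that bit to the scale below, either unchanged or complemented.

**Lemma 2.** *There exist a positive integer $g$, a power $Q>1$ of $\rho$, a finite set $B$ of positive integers with $gB\subseteq S$ that contains two coprime members $p<q$, integers $0\le\beta_0,\beta_1<Q$, and multisets $P(\varepsilon,\alpha)$ of sizes from $B$, for $\varepsilon,\alpha\in\{0,1\}$, with the following properties.*

(i) *The total size of $P(\varepsilon,\alpha)$ is $Q\alpha+\beta_\varepsilon-(\alpha\oplus\varepsilon)$.*

(ii) *Let $\varepsilon,\alpha\in\{0,1\}^m$ and $\xi\in\mathbf Z_+^m$ with $|\xi|=|\alpha|$. Suppose all items of $P(\varepsilon_1,\alpha_1),\dots,P(\varepsilon_m,\alpha_m)$ are packed, in any way, into bins of capacities $Q\xi_i+\beta_{\varepsilon_i}$. Then $\xi\in\{0,1\}^m$, and the unused capacity of bin $i$ is congruent to $\xi_i+\varepsilon_i$ modulo 2.*

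**Proof.** *Case 1: there are $a'<a$ in $S$ with $a'\nmid2a$.* Write $a'=pg$ and $a=qg$ with $p,q$ coprime. Then $3\le p<q$. Take a power $R>pq$ of $\rho$, and put $Q=R^3$ and $B=\{p,q\}\cdot\{1,R,R^2\}$. Let $\beta_\varepsilon$ have the base $R$ digits $(d_1,d_2,d_3)$ shown below, with $d_1$ the most significant.

| $\varepsilon$ | $\alpha$ | $(d_1,d_2,d_3)$ | $(\ell_1,\ell_2,\ell_3)$ | $(\sigma_0,\sigma_1,\sigma_2,\sigma_3)$ |
|---|---|---|---|---|
| 1 | 0 | $(1,1,1)$ | $(0,\ R+1,\ 0)$ | $(0,1,0,1)$ |
| 1 | 1 | $(1,1,1)$ | $(R+1,\ 0,\ R+1)$ | $(1,0,1,0)$ |
| 0 | 0 | $(0,2,1)$ | $(0,\ 0,\ 2R+1)$ | $(0,0,2,0)$ |
| 0 | 1 | $(0,2,1)$ | $(R-1,\ R+2,\ 0)$ | $(1,1,0,1)$ |

Consider any filling of a bin of capacity $Q\xi+\beta_\varepsilon$. Let $\ell_hR^{3-h}$ be the total size of its items of sizes $pR^{3-h}$ and $qR^{3-h}$. Define
$$\sigma_0=\xi,\qquad\sigma_h=R\sigma_{h-1}+d_h-\ell_h\quad(h=1,2,3).$$
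Each $\sigma_h$ is nonnegative, because the digits after $d_h$ contribute less than $R^{3-h}$ to the capacity. The unused capacity is $\sigma_3$. Choose $P(\varepsilon,\alpha)$ with the values $\ell_h$ in the table. With $\xi=\alpha$ this gives the last column, and (i) follows.

A nonzero $\ell_h$ is at least $p\ge3$. Hence, in every filling,
$$\sigma_{h-1}=0\ \Longrightarrow\ \sigma_h=d_h. \tag{6}$$
Put $\Phi=\sigma_0+2\sigma_1+2\sigma_2+\sigma_3$. From (6) we obtain the following bounds.

- If $\varepsilon=1$, then $\sigma_{h-1}+\sigma_h\ge1$ for each $h$. So $\Phi\ge3$, with equality only for the vectors $\sigma$ in the first two rows.
- If $\varepsilon=0$ and $\sigma_1=0$, then $\sigma_2=2$. So $\Phi\ge4$, with equality only for the third row.
- If $\varepsilon=0$ and $\sigma_1\ge1$, then $\sigma_0\ge1$ and $2\sigma_2+\sigma_3\ge1$. So $\Phi\ge4$, with equality only for the fourth row.

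In (ii), the sum of each $\sigma_h$ over the bins is determined by $|\xi|$, the digits and the items. The sum of $\Phi$ is therefore the same as when $\xi=\alpha$ and bin $i$ holds $P(\varepsilon_i,\alpha_i)$. Consequently every bin attains its lower bound and matches a row of the table. This proves (ii).

*Case 2: $a'\mid2a$ for all $a'<a$ in $S$.* Then some $a\in S$ has two non-divisors $a''<a'<a$ in $S$. Each contains exactly one more factor 2 than $a$, and $a''\mid2a'$. Thus
$$(a'',a',a)=(2g,\ 2vg,\ uvg)$$
for a positive integer $g$ and odd integers $u,v\ge3$. Put $B=\{2,2v,uv\}$, $p=2$ and $q=uv$. Take a power $Q>uv$ of $\rho$. Since $2Qg\in S$ exceeds $2vg$, we have $2vg\mid4Qg$, and so $v\mid Q$.

Let $\beta_\varepsilon=v+1-\varepsilon$. Let $P(\varepsilon,1)$ consist of items of sizes $2v$ and $uv$ with total $Q+v$, which is possible because $Q/v+1>u$. Let $P(\varepsilon,0)$ consist of items of size 2 with total $v+1-2\varepsilon$. Then (i) holds.

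In any filling of a bin of capacity $Q\xi+\beta_\varepsilon$, let $\ell v$ be the total size of the items of sizes $2v$ and $uv$. Put $\tau=(Q/v)\xi+1-\ell\ge0$. If $\xi=0$, neither size fits and $\tau=1$. So always $\xi+\tau\ge1$, and equality holds for $P(\varepsilon,\alpha)$ with $\xi=\alpha$. Summing over the bins as in Case 1 gives $\xi_i+\tau_i=1$ for all $i$. Modulo 2, the unused capacity of bin $i$ is $v\tau_i+1-\varepsilon_i\equiv\xi_i+\varepsilon_i$. □

**The reduction.** Given $W_1,\dots,W_J\subseteq\{1,\dots,m\}$ with $J\ge1$, and an integer $d$, consider the system
$$|\xi|=d,\qquad\sum_{i\in W_j}\xi_i=1\quad(j=1,\dots,J). \tag{7}$$
Deciding whether it has a 0–1 solution is NP-hard, since exact cover by 3-sets is a special case. For each $j$, choose $\eta^j\in\{0,1\}^m$ satisfying the first equation and the equation for $W_j$. If none exists, the answer is no.

We work in units of $g$, multiplying all sizes and capacities by $g$ at the end. The objects of Lemma 2 depend only on $S$.

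*Bins.* Let $N=2J$ and $U_l=Q^{N+1-l}$ for $0\le l\le N$. For $l\ge1$, let $\varepsilon_{il}=1$ if $i\in W_{\lceil l/2\rceil}$, and $\varepsilon_{il}=0$ otherwise. Put
$$\lambda_i=1+\sum_{l=1}^N\beta_{\varepsilon_{il}}U_l.$$
Then $\lambda_i<U_0$, and $\lambda_i$ is coprime to $U_0$.

Set $b_1=(2pq+1)U_0+\lambda_1$. For $i\ge2$, set $b_i=k_ib_{i-1}$, where $k_i\in\{2,\dots,U_0+1\}$ is chosen so that $b_i\equiv\lambda_i\pmod{U_0}$. There is one bin of each capacity $b_i$. The capacities are divisible and computable in polynomial time. Let $H_i=\lfloor b_i/U_0\rfloor\ge2pq+1$.

*Items.* For $H\ge pq$, choose $0\le z<p$ with $qz\equiv H\pmod p$, and expand $(H-qz)/p$ in base $Q$. This yields a multiset $E(H)$ of $O(\log H)$ items with total size $H$, each of size $q$ or $p$ times a power of $Q$. For a bin $i$ and a bit $\alpha$, define the multisets
$$z_0(i,\alpha)=U_0\cdot\big(E(H_i-pq-1)\uplus E(pq+1-\alpha)\big),$$
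$$z_l(i,\alpha)=\begin{cases}U_l\cdot P(\varepsilon_{il},\alpha),&l\text{ odd},\\U_l\cdot P(\varepsilon_{il},\alpha\oplus\varepsilon_{il}),&l\ge2\text{ even}.\end{cases}$$
Here the factor $U_l$ multiplies the sizes.

The items of *stage* $l$ are those of $z_l(1,\eta^j_1),\dots,z_l(m,\eta^j_m)$, where $j=\max\{1,\lceil l/2\rceil\}$. The instance consists of the stages $0,\dots,N$. It has polynomially many items, and after multiplication by $g$ their sizes lie in $S$.

*From solutions to packings.* By Lemma 2(i), the multisets $z_0(i,\alpha),\dots,z_N(i,\alpha)$ have total size $b_i-1-\alpha U_N$. Together they form a pattern $z(i,\alpha)$ for bin $i$.

View the multisets as count vectors. The difference $z_l(i,1)-z_l(i,0)$ depends on $i$ only through $\varepsilon_{il}$, and for $l=0$ it does not depend on $i$. Hence, for every real solution $\xi$ of (7), the item vector of the instance is
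$$x=\sum_i\big((1-\xi_i)\,z(i,0)+\xi_i\,z(i,1)\big). \tag{8}$$
In particular, a 0–1 solution gives a packing.

*From packings to solutions.* Given a packing, define the nonnegative integers
$$\xi_i^l=\lfloor b_i/U_l\rfloor-\frac{\text{total size in bin }i\text{ of the items of stages }0,\dots,l}{U_l}.$$
In units of $U_l$, the items of stage $l\ge1$ are packed into the capacities $Q\xi_i^{l-1}+\beta_{\varepsilon_{il}}$ and leave $\xi_i^l$ unused. We have $|\xi^0|=d$. Lemma 2(i) then gives, by induction,
$$|\xi^{2j-1}|=d+|W_j|-2,\qquad|\xi^{2j}|=d.$$

So Lemma 2(ii) applies at every stage. It shows that $\xi^0,\dots,\xi^{N-1}$ are 0–1 vectors and that $\xi_i^l\equiv\xi_i^{l-1}+\varepsilon_{il}\pmod2$. Thus $\xi^{2j-1}$ arises from $\xi^0$ by complementing the entries in $W_j$. Comparing sums gives $\sum_{i\in W_j}\xi_i^0=1$, so $\xi^0$ solves (7). This proves NP-hardness.

*No linear representation.* Take $m=4$, $d=2$ and the sets $\{1,2\},\{2,3\},\{1,3\}$. Then (7) has no 0–1 solution, so $(x,\mathbf 1)$ is not packable. However, $\xi=(\frac12,\frac12,\frac12,\frac12)$ solves (7). By (8), the integer vector $(x,\mathbf 1)$ is the midpoint of two packable vectors. Any linear system that admits those two vectors also admits $(x,\mathbf 1)$. □

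### A.2. Proof of Theorem 3

For a matroid $M$ on a finite set $I$, define its *requirement function*
$$\pi(Z)=\min\{|Y\cap Z|:\ Y\text{ a base of }M\}.$$
Then $|Z|-\pi(Z)$ is the rank function of the dual matroid. We use the following standard facts [13, Chapters 39–40].

- An integer function is a requirement function if and only if it vanishes on $\emptyset$, is supermodular, and grows by 0 or 1 when one element is added.
- Every base has $\pi(I)$ elements, and $X$ contains a base if and only if $\pi(I\setminus X)=0$.
- For any ordering of $I$, the greedy base has a largest possible intersection with every initial segment, and hence a smallest one with every final segment.
- A base that does not have minimum weight can be improved by exchanging one element.

Part (b) of the next lemma is a case of the usual matroid union construction. We include the short proof.

**Lemma 3.** *Fix $O\subseteq I$, and let $\delta(Z)=\min_Y|(Y\triangle O)\cap Z|$, where $Y$ ranges over the bases of $M$.*

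(a) *For any chain of sets $Z$, one base attains all the minima. Moreover,*
$$\delta(Z)=|Z\cap O|+\pi(I\setminus(Z\cap O))-\pi(I)+\pi(Z\setminus O). \tag{9}$$

(b) *Let $Z_0\subseteq\dots\subseteq Z_j$, and let $\theta_0=0,\theta_1,\dots,\theta_j$ be nonnegative integers. Then $\pi'(Z)=\max_h\{\delta(Z\cap Z_h)-\theta_h\}$ is a requirement function.*

**Proof.** (a) We have $|(Y\triangle O)\cap Z|=|Z\cap O|-|Y\cap Z\cap O|+|Y\cap(Z\setminus O)|$. Order $I$ so that, for each $Z$ in the chain, $Z\cap O$ is an initial segment and $Z\setminus O$ is a final segment. The greedy base optimizes both variable terms for all these sets, which also gives (9).

(b) By (9), $\delta$ is a requirement function. So $\pi'(\emptyset)=0$, and $\pi'$ grows in steps of 0 or 1. Let $h\le h'$ attain the maxima for $Z$ and $Z'$, respectively. Supermodularity and monotonicity of $\delta$ give
$$\delta(Z\cap Z_h)+\delta(Z'\cap Z_{h'})\le\delta(Z\cap Z'\cap Z_h)+\delta((Z\cup Z')\cap Z_{h'}).$$
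Subtracting $\theta_h+\theta_{h'}$ shows that $\pi'$ is supermodular. □

We prove a stronger form of Theorem 3 that is suited to induction. Call a bin *open* if its unused capacity is positive.

**Proposition 4.** *Let $A$ be a finite semidivisible set, with $x(a)\in\mathbf Z_+$ items of each size $a\in A$. Let the bins $i\in I$ have integer capacities $b_i\ge0$, and let $M$ be a matroid on $I$ with requirement function $\pi$. Suppose there are random patterns $z^i\in K(b_i)$, with unused capacities $w_i$, such that*
$$\sum_i\mathbf Ez^i=x,\qquad\sum_{i\in Z}\Pr(w_i\ge1)\ge\pi(Z)\quad\text{for all }Z\subseteq I. \tag{10}$$
*Then the items can be packed so that the open bins contain a base of $M$.*

To deduce Theorem 3, write the integer vector $(x,y)$ as $\sum\lambda_{fz}(z,e_f)$ with $\lambda\ge0$. Let each of the $y_f$ bins of type $f$ draw the pattern $z$ with probability $\lambda_{fz}/y_f$, and take $\pi=0$.

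**Proof of Proposition 4.** We use induction on $|A|$. If $A$ is empty, (10) gives $\pi(\{i:b_i=0\})=0$, as required.

We may assume that $g=\gcd A$ equals 1. Otherwise divide the sizes by $g$, replace $b_i$ by $\lfloor b_i/g\rfloor$, and replace $\pi(Z)$ by $\pi(Z\cap I_0)$, where $I_0=\{i:g\mid b_i\}$. A bin in $I_0$ is open in both instances or in neither, and every other bin is always open in the original instance. So the hypothesis passes to the new instance, and the conclusion passes back.

The least size divides $2a$ for every $a\in A$, so it is 1 or 2. By (10),
$$\theta:=\sum_ib_i-\sum_{a\in A}a\,x(a)-\pi(I)=\sum_i\mathbf Ew_i-\pi(I)\ge0.$$

Suppose the least size is 1. Deleting the unit items from the patterns can only increase $w_i$. By induction, the other items can be packed with all bins of some base $Y$ open. Since $\theta\ge0$, the unit items can be added while one unit is kept free in each bin of $Y$.

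From now on the least size is 2. Let $o_1<\dots<o_k$ be the odd sizes, so that $k\ge1$ and $o_1\mid\cdots\mid o_k$. The size 2 does not divide $o_k$, so no other even size is smaller than $o_k$. Every larger size is even and is a multiple of $o_k$. With $o_0=1$ and $o_{k+1}=2o_k$, we thus have
$$A=\{2,o_1,\dots,o_k\}\cup A',$$
where $A'$ consists of multiples of $o_{k+1}$. Put $n_h=x(o_h)$ for $1\le h\le k$, and
$$\theta_0=0,\qquad\theta_h=\theta+n_1+\dots+n_{h-1}\quad(1\le h\le k+1).$$

For $1\le j\le k+1$ and $0\le h\le j$, define
$$r_{ij}=b_i\bmod o_j,\qquad O_j=\{i:r_{ij}\text{ is odd}\},\qquad Z_{hj}=\{i:r_{ij}<o_h\}.$$
Note that $Z_{jj}=I$. Let $\delta_j$ be the function of Lemma 3 for $O=O_j$. Let $M_j$ be the matroid with requirement function
$$\pi_j(Z)=\max_{0\le h\le j}\{\delta_j(Z\cap Z_{hj})-\theta_h\}.$$

*Step 1. The random patterns meet the new requirements.* All sizes of at least $o_j$ are multiples of $o_j$. The items of these sizes in $z^i$ therefore leave room $r_{ij}+o_j\sigma_{ij}$, for a random integer $\sigma_{ij}\ge0$. We claim that
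$$\sum_{i\in Z}\Pr(\sigma_{ij}\ge1)\ge\pi_j(Z)\quad\text{for all }Z\subseteq I, \tag{11}$$
$$\delta_{k+1}(I)\le\theta_{k+1}. \tag{12}$$

Fix $h\le j$, and let $W=Z\cap Z_{hj}$. Let $e_i$ and $e_i'$ be the indicators of $w_i\ge1$ and $\sigma_{ij}\ge1$. For (11), it suffices to show that $\theta_h+\sum_{i\in W}\mathbf Ee_i'\ge\delta_j(W)$.

If $h=0$, then $r_{ij}=0$ on $W$. So $\delta_j(W)=\pi(W)$ and $e_i'\ge e_i$ on $W$, and (10) applies.

If $h\ge1$, let $u_i$ count the items of sizes $o_1,\dots,o_{h-1}$ in $z^i$. When $i\in W$ and $u_i=e_i'=0$, the room $r_{ij}<o_h$ contains only items of size 2, so $w_i\equiv r_{ij}\pmod2$. Consequently,
$$\begin{aligned}w_i+u_i+e_i'&\ge1&&(i\in W\cap O_j),\\w_i+u_i+e_i'&\ge2e_i&&(i\in W\setminus O_j),\\w_i+u_i&\ge e_i&&(i\notin W).\end{aligned}$$
Add these inequalities, take expectations and use (10):
$$\theta_h+\pi(I)+\sum_{i\in W}\mathbf Ee_i'\ \ge\ |W\cap O_j|+\pi(I\setminus(W\cap O_j))+\pi(W\setminus O_j).$$
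By (9), the right side is $\delta_j(W)+\pi(I)$. This proves (11).

For $h=j=k+1$ and $W=I$, the condition $u_i=0$ says that $z^i$ has no odd item. It alone gives $w_i\equiv b_i\equiv r_{ij}\pmod2$. The terms $e_i'$ can then be omitted, which proves (12).

For $j\le k$, taking $Z=I$ in (11) also gives
$$s_j:=\sum_i\lfloor b_i/o_j\rfloor-\sum_{a\ge o_j}\frac{a\,x(a)}{o_j}=\sum_i\mathbf E\sigma_{ij}\ge\pi_j(I). \tag{13}$$

*Step 2. Placing the items with sizes in $A'$.* For a vector $c$ of remaining capacities and a base $Y$ of $M$, put
$$D(c,Y)=Y\triangle\{i:c_i\text{ is odd}\}.$$
For $0\le j\le k$, call $(c,Y)$ *$j$-good* if
$$|\{i\in D(c,Y):c_i<o_h\}|\le\theta_h\quad(0\le h\le j),\qquad|D(c,Y)|\le\theta_{j+1}.$$

Apply the induction hypothesis to the sizes $A'/o_{k+1}$, the capacities $\lfloor b_i/o_{k+1}\rfloor$ and the matroid $M_{k+1}$. The restrictions of the $z^i$ to $A'$ satisfy its assumptions by (11). Let $X$ be the set of open bins in the resulting packing. Then $\pi_{k+1}(I\setminus X)=0$, that is, $\delta_{k+1}(Z_{h,k+1}\setminus X)\le\theta_h$ for all $h$.

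Let $c$ be the remaining capacities in the original units. The set of odd entries of $c$ is $O_{k+1}$, and $\{i:c_i<o_h\}=Z_{h,k+1}\setminus X$ for $h\le k$. Apply Lemma 3(a) to the chain formed by these sets and $I$. In view of (12), we obtain a base $Y$ such that $(c,Y)$ is $k$-good.

*Step 3. Placing the odd items.* Let $1\le j\le k$. Suppose the items larger than $o_j$ have been placed, leaving capacities $c$, and $(c,Y^*)$ is $j$-good. We place the items of size $o_j$ so as to obtain a $(j-1)$-good pair.

Write $r_i=r_{ij}$ and $c=r+o_j\kappa$, so that $|\kappa|=s_j+n_j$. For an integer vector $\tau$ and a base $Y$ of $M$, call $(\tau,Y)$ *admissible* if
$$0\le\tau\le\kappa,\qquad|\tau|\le s_j,\qquad(r+o_j\tau,Y)\text{ is }(j-1)\text{-good}.$$
It suffices to find an admissible pair with $|\tau|=s_j$, for we can then put $\kappa_i-\tau_i$ items into bin $i$.

First we show that an admissible pair exists. Let $P=\{i:\kappa_i\ge1\}$. Outside $P$ we have $c_i=r_i$, so the base $Y^*$ shows that $\delta_j(Z_{hj}\setminus P)\le\theta_h$ for $h\le j$. Hence $P$ contains a base $X$ of $M_j$, and $|X|\le s_j$ by (13). By Lemma 3(a), some base $Y$ of $M$ satisfies
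$$|(Y\triangle O_j)\cap(Z_{hj}\setminus X)|\le\theta_h\quad(0\le h\le j).$$
Let $\tau$ be the incidence vector of $X\cap(Y\triangle O_j)$. As $o_j$ is odd, $D(r+o_j\tau,Y)=(Y\triangle O_j)\setminus X$. So $(\tau,Y)$ is admissible.

Now take any admissible pair with $|\tau|$ maximum, and suppose $|\tau|<s_j$. Put $D=D(r+o_j\tau,Y)$ and $U=\{i:\tau_i<\kappa_i\}$. The set $U$ is nonempty. For $i\in U$, raising $\tau_i$ by one switches the membership of $i$ in $D$ and leaves bin $i$ with capacity at least $o_j$. The only condition that can then fail is $|D|\le\theta_j$. By maximality,
$$|D|=\theta_j\quad\text{and}\quad U\cap D=\emptyset. \tag{14}$$

Next we compare parities. We have
$$\theta=|r|+o_js_j-2x(2)-\sum_{h=1}^{j-1}o_hn_h-\pi(I),$$
so $\theta_j\equiv|r|+s_j+\pi(I)\pmod2$. Also $|D|\equiv|r|+|\tau|+\pi(I)\pmod2$. By (14), $|\tau|$ and $s_j$ have the same parity, and hence $|\tau|\le s_j-2$.

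Raising an entry of $\tau$ by two leaves $D$ unchanged. So maximality forces $\tau_i=\kappa_i-1$ on $U$, and $|U|=|\kappa|-|\tau|>n_j$. It follows that
$$D(c,Y)=D\cup U,\qquad|D(c,Y)|>\theta_j+n_j=\theta_{j+1}\ge|D(c,Y^*)|.$$

Up to a constant, $|D(c,Y)|$ is the weight of $Y$ under weights $\pm1$. Since $Y$ is not of minimum weight, some base $Y'=Y\triangle\{i,i'\}$ has smaller weight. This requires $i,i'\in D\cup U$.

Obtain $\tau'$ from $\tau$ by adding one on $\{i,i'\}\cap U$. Then $|\tau'|\le s_j$ and $D(r+o_j\tau',Y')=D\setminus\{i,i'\}$, so $(\tau',Y')$ is admissible. If $\tau'\ne\tau$, this contradicts maximality. If $\tau'=\tau$, then $(\tau',Y')$ is a maximum admissible pair that violates (14). Hence $|\tau|=s_j$.

*Step 4. Placing the items of size 2.* Applying Step 3 for $j=k,\dots,1$ gives a 0-good pair $(c,Y)$. Thus no bin of $Y$ has $c_i=0$, and $|D(c,Y)|\le\theta_1=\theta$.

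Reserve one unit in each bin of $Y$. The remaining capacities are nonnegative and sum to $\theta+2x(2)$, and exactly $|D(c,Y)|$ of them are odd. They therefore hold
$$\tfrac12\big(\theta+2x(2)-|D(c,Y)|\big)\ge x(2)$$
items of size 2. All items are now packed, and every bin of $Y$ is open. □
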